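\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{\LARGE \bf The Cost of Dominant Strategies in Dual Decomposition and Consensus Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strategic agents who jointly minimize a sum of private, smooth and strongly convex costs on $\RR^d$. A Groves tax is known to make faithful execution of an iterative algorithm an approximate ex-post Nash equilibrium, and $O(\log(1/\eps))$ questions per agent give tolerance $\eps$. We determine how many questions are needed if faithful execution must instead be an approximately dominant strategy. For consensus in any fixed dimension $d\geq2$, the answer is $\Theta(\eps^{-(d-1)/2})$ for deterministic mechanisms and $\Theta(\eps^{-(d-1)/3})$ for randomized ones. Even at a small constant tolerance, the number is exponential in $d$. The lower bounds allow arbitrary taxes, private channels and hidden randomness. The upper bounds are attained with exactly dominant strategies by nested dissection with rebates. For cost allocation with $m$ coupling constraints, dissection of the price space gives the optimal deterministic exponent $(m-1)/2$, and a logarithmic number of questions when $m=1$.
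\end{abstract}

\section{Introduction}

When an optimization problem is solved by iterating between a coordinator and the agents who own the data, the agents run part of the algorithm themselves. They may run it differently if this lowers their own cost. Tanaka, Farokhi and Langbort \cite{TFL13}, in the spirit of \cite{PS04}, used a Groves tax \cite{Groves} to make dual decomposition and average consensus \emph{asymptotically incentive compatible}: the gain from deviating vanishes as the algorithm converges.

That guarantee is an ex-post Nash equilibrium. It protects an agent only while each of the others runs the algorithm with some fixed cost function, as do recent guarantees for iterative Vickrey--Clarke--Groves schemes such as \cite{Xie}. Dominant strategies are set aside in \cite{TFL13} as hard to achieve, and \cite[Example 1]{TFL17} shows that they fail for dual decomposition. The difficulty is that the iterates carry information about the agents, and an opponent can react to it. One can remove the interaction by collecting every cost on a grid in a single round, but accuracy $\eps$ then takes on the order of $\eps^{-d/2}$ values per agent.

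In this paper we determine what the stronger guarantee costs. Suppose that the loss in social cost and the gain from deviating must both be at most $\eps$. For consensus among a fixed number of agents in a fixed dimension $d$, the number of questions per agent is as follows. Only the first line was known.
\begin{center}
\begin{tabular}{ll}
\hline
ex-post Nash & $O(\log(1/\eps))$\\
dominant, $d=1$ & $O(\log(1/\eps))$\\
dominant, deterministic, $d\geq2$ & $\Theta(\eps^{-(d-1)/2})$\\
dominant, randomized, $d\geq2$ & $\Theta(\eps^{-(d-1)/3})$\\
\hline
\end{tabular}
\end{center}
Thus interaction remains useful under dominant strategies. However, for $d\geq2$, no choice of taxes, noise or secrecy lets the loss and the gain from deviating both decay geometrically. We also show that dominant strategies need $2^{\Omega(d)}$ questions at a constant tolerance, where the ex-post guarantee needs a constant number. For general cost allocation, we give an optimal deterministic exponent in terms of the number of coupling constraints.

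The communication cost of incentives was studied in \cite{FS09}. The closest results are those of \cite{RSTWZ,DRV,Qiu}. Rubinstein et al.\ \cite{RSTWZ} separate exact dominant strategy implementation from ex-post implementation in a purpose-built environment. Dobzinski, Ron and Vondr\'ak \cite{DRV} and Qiu \cite{Qiu} prove lower bounds for multi-unit and combinatorial auctions. Their bounds assume that all messages are public and that dominance is exact, and holds for every outcome of the coin tosses if there are any. Private channels and dominance in expectation are left as future directions in \cite{DRV}. Our lower bounds, for convex costs, cover both of these as well as approximate incentives, and they are tight in $\eps$. On the positive side, Hsu et al.\ \cite{HHRW} use differential privacy to make dual decomposition approximately truthful in large markets. Here the number of agents is fixed and the tolerance tends to zero.

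Several ingredients are borrowed. The search procedure is a convex version of the separator method of \cite{LTT}, and its name comes from \cite{George}. The rebates combine optimization over a restricted range \cite{NR07}, random perturbation of the welfare \cite{Vocking}, and random shifts \cite{Arora}. The lower bound uses monotonicity \cite{Rochet}, opponents who react to the history \cite{RSTWZ,DRV}, and canonical paths \cite{JS89}. Its two new ingredients are a chain of nearly indifferent types along which the optimum travels (Lemma~\ref{lem:chain}), and an opponent who postpones the choice of his type for as long as possible (Lemma~\ref{lem:views}).

\section{A Quick Review of Faithful Implementation}

\subsection{Cost allocation and consensus}
There are a leader and $N\geq2$ followers. The \emph{type} of follower $i$ is his private cost $v_i\in\mathcal V$. Here $\mathcal V$ is the set of differentiable $v:\RR^d\to\RR$ with $|v(0)|\leq1$, $\|\nabla v(0)\|\leq1$ and
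\begin{multline}\label{class}
\tfrac12\|y-x\|^2\leq v(y)-v(x)-\nabla v(x)^T(y-x)\\
\leq\tfrac32\|y-x\|^2
\end{multline}
for all $x,y$. That is, $v$ is $1$-strongly convex and $3$-smooth. The \emph{cost allocation} problem is
\begin{equation}\label{alloc}
\min\ F(x)=\sum_{i=1}^N v_i(x_i)\quad\text{s.t.}\quad Rx=c,
\end{equation}
where $R=[R_1\ \cdots\ R_N]$ has $m$ linearly independent rows, and $R$ and $c$ are public. The \emph{consensus} problem is the case $x_1=\cdots=x_N$, which we write as
\begin{equation}\label{cons}
\min_{x\in\RR^d}\ F(x)=\sum_{i=1}^N v_i(x).
\end{equation}
Average consensus corresponds to $v_i(x)=\|x-\theta_i\|^2$. The \emph{loss} of a feasible decision is its social cost minus the optimal value.

\subsection{Distributed mechanisms}
The leader draws a private, discrete random seed and then questions the followers adaptively over private channels. A \emph{question} to follower $i$ consists of an arbitrary message and a request for one of the following:
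\begin{itemize}
\item the \emph{value} $v_i(x)$ or the \emph{gradient} $\nabla v_i(x)$ at a given $x$;
\item the response to a \emph{price}, namely the minimizer of $v_i(x)-\xi^Tx$ for a given $\xi$, with the value of $v_i$ there;
\item one \emph{bit}, prescribed as an arbitrary function of his type and of what he has seen.
\end{itemize}
The \emph{view} of a follower is the sequence of his own questions and answers. A \emph{strategy} chooses each answer, possibly at random, from the view and the new question. The \emph{faithful} strategy gives the requested answers.

After a bounded number of questions, the leader selects a feasible decision $\tilde x$ and taxes $t_1,\dots,t_N\in\RR$. The net cost of follower $i$ is $v_i(\tilde x_i)+t_i$, and its expectation is assumed finite. A mechanism is \emph{deterministic} if its seed is constant. Messages from the leader and local computation are free. Finite messages between followers are covered, since the leader can relay them.

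\subsection{Asymptotic incentive compatibility}
\begin{definition}\label{def}
A mechanism is \emph{$\eps$-efficient} if its expected loss under faithful play is at most $\eps$ for every profile in $\mathcal V^N$. It is \emph{$\eps$-dominant} if, for every follower, every type of his, and all strategies of the others, no strategy lowers his expected net cost by more than $\eps$ relative to the faithful one.
\end{definition}

If the others are restricted to faithful strategies and $\eps\to0$ along a sequence of mechanisms, the second property becomes the incentive condition of \cite{TFL13}. That condition is inexpensive. For \eqref{cons}, run the gradient method from $0$ with step $1/(3N)$, ask for the values at the last iterate $\tilde x$, and charge $t_i=\sum_{j\neq i}v_j(\tilde x)$. The net cost of a lone deviator is $F(\tilde x)\geq\min F$. Hence $O(\log(N/\eps))$ questions bound both the loss and his gain by $\eps$, in every dimension.

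\begin{example}
This mechanism is far from dominant. Let $N=2$, $d=1$ and $v_1(x)=x^2$. Follower 2 answers gradient questions according to $x^2$. He answers the final value question according to $x^2+1$ if the first step left the iterate at $0$, and according to $x^2$ otherwise. Faithful play costs follower 1 exactly $1$. A tiny error in his first answer brings his cost close to $0$, however long the algorithm runs.
\end{example}

\section{Nested Dissection}

Both of our mechanisms use the following search procedure. Until Section~\ref{sec:lower}, constants in $O(\cdot)$ may depend on $N$, $d$, $R$ and $c$, but not on types or strategies.

Let $\Phi:\RR^D\to\RR$ be $\sigma$-strongly convex and $L$-smooth, with its minimizer in a known cube $Q_0$ of side $r_0$. Fix a depth $J$. For $0\leq k\leq J$, put
$$
r_k=2^{-k}r_0,\qquad h_k=2^{-\lceil(J-k)/2\rceil}r_k .
$$
Then $h_0\geq\cdots\geq h_J=r_J$ and $h_k\leq r_02^{-(J+k)/2}$.

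At level $k$, the leader has a cube $Q_k$ of side $r_k$. For each coordinate $l$, consider the slab of points of $Q_k$ within $h_k/2$ of the hyperplane that bisects $Q_k$ in that coordinate. Tile the slab by cubes of side $h_k$, and let $Y_{k,l}$ be the set of their vertices. These lie on the two faces of the slab.

The leader records a value of $\Phi$ at each point of $Y_k=\bigcup_lY_{k,l}$, in a fixed order. For each $l$, he \emph{keeps} the closed half of $Q_k$ that contains the point of $Y_{k,l}$ with the least record, and \emph{discards} the other closed half. Ties are broken by a fixed rule. The intersection of the kept halves is $Q_{k+1}$. At level $J$, we regard all of $Q_J$ as discarded. Every point of $Q_0$ is thus discarded at some level.

Put $n=2^{J/2}$. Since $|Y_k|\leq2D(r_k/h_k+1)^{D-1}$,
\begin{equation}\label{count}
\sum_{k=0}^J|Y_k|=\begin{cases}O(n^{D-1}),&D\geq2,\\ O(\log n),&D=1.\end{cases}
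\end{equation}

\begin{lemma}\label{lem:cert}
Let $\Lambda=L^2D^2/(4\sigma)$. If the records at level $k$ are within $Lh_k^2/16$ of $\Phi$, then every $z$ discarded at level $k$ satisfies
$$
\Phi(z)\geq\min_{Y_k}\Phi-\Lambda h_k^2 .
$$
\end{lemma}
\begin{proof}
Write $h=h_k$ and $\eta=LDh^2/4\leq\Lambda h^2$. Let $l$ be a coordinate in which $z$ is discarded, and let $y\in Y_{k,l}$ have the least record. Any $x$ in the slab is the mean of a random vertex $X$ of its tile, with $\EE\|X-x\|^2\leq Dh^2/4$. Hence $\EE\Phi(X)\leq\Phi(x)+LDh^2/8$. Allowing for the errors in two records, we get $\Phi(x)\geq\Phi(y)-\eta$ throughout the slab. This settles the case where $z$ is in the slab, which includes $k=J$.

Otherwise, $z$ lies beyond the face opposite to $y$, and $\rho=\|z-y\|\geq h$. For $\tau=h/(2\rho)\leq1/2$, the point $(1-\tau)y+\tau z$ is in the slab. Strong convexity gives
$$
\Phi(y)-\eta\leq(1-\tau)\Phi(y)+\tau\Phi(z)-\tfrac\sigma2\tau(1-\tau)\rho^2 .
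$$
Therefore
$$
\Phi(z)-\Phi(y)\geq\frac{\sigma\rho^2}4-\frac{2\eta\rho}h\geq-\frac{4\eta^2}{\sigma h^2}=-\Lambda h^2 .
$$
\end{proof}

In both mechanisms, the leader \emph{screens} the answers. Suppose that no type in $\mathcal V$ is consistent with a follower's new answer together with his earlier records. The leader then records instead the answer of some type consistent with the earlier records, chosen by a fixed rule that looks only at this follower's data. Faithful answers are never changed, and in every run the records of each follower are consistent with some type.

We will also use the following observation. Fix a pure strategy of a follower. Then \emph{his records up to level $k$ depend only on $Q_0,\dots,Q_k$}, because these cubes determine all that he has been told. To prove dominance, it suffices to consider pure strategies.

\section{Dominant Strategy Implementation of Dual Decomposition}

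Let $v^*$ denote the convex conjugate of $v$. For $v\in\mathcal V$, it is $\frac13$-strongly convex and $1$-smooth, and a price question at $\xi$ reveals $v^*(\xi)$ and $\nabla v^*(\xi)$. The dual of \eqref{alloc} is to minimize
$$
G(p)=\sum_{i=1}^Nv_i^*(-R_i^Tp)+p^Tc,\qquad p\in\RR^m .
$$
We have $-G(p)\leq F(x)$ for every feasible $x$. Also $\nabla G(p)=c-R\hat x(p)$, where $\hat x_i(p)=\nabla v_i^*(-R_i^Tp)$. The function $G$ is $\frac13\lambda_{\min}(RR^T)$-strongly convex and $\|R\|^2$-smooth. Since $\|\hat x_i(0)\|\leq1$, its minimizer lies in a cube $Q_0$ that does not depend on the types. Algorithm~\ref{alg:dual} keeps the projection and the tax of \cite{TFL13}, and replaces the gradient update of the price by nested dissection.

\begin{algorithm}
\caption{Mechanism $M_J$ for cost allocation}\label{alg:dual}
\begin{algorithmic}
\REQUIRE $R$, $c$, depth $J$
\ENSURE Decision $\tilde x$, taxes $t_1,\dots,t_N$
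\FOR{$k=0,\dots,J$}
\STATE (L) Announce the cube of prices $Q_k$;
\STATE (F) Privately answer the price question at $-R_i^Tp$ for each $p\in Y_k$;
\STATE (L) Screen, record $G$ on $Y_k$, and dissect $Q_k$;
\ENDFOR
\STATE (L) Let $\hat p\in\bigcup_kY_k$ have the least record, and let $\hat x$ be the recorded response to it;
\STATE (L) Announce $\tilde x=\hat x-R^T(RR^T)^{-1}(R\hat x-c)$;
\STATE (F) Privately report $\hat v_i=v_i(\tilde x_i)$;
\STATE (L) Screen, and charge $t_i=\sum_{j\neq i}\hat v_j$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dual}
The deterministic mechanism $M_J$ is $O(n^{-2})$-efficient and $O(n^{-2})$-dominant, where $n=2^{J/2}$. Hence tolerance $\eps$ is reached with $O(\eps^{-(m-1)/2})$ questions per follower if $m\geq2$, and with $O(\log(1/\eps))$ if $m=1$.
\end{theorem}
\begin{proof}
Write $h=h_0=O(1/n)$. Consider any run, and define $F$ and $G$ by a profile consistent with its records. Lemma~\ref{lem:cert}, applied to the minimizer of $G$, gives $G(\hat p)\leq\min G+\Lambda h^2$. By smoothness, $\|R\hat x-c\|=\|\nabla G(\hat p)\|=O(h)$, and so
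\begin{equation}\label{proj}
\|\tilde x-\hat x\|=O(h).
\end{equation}
Since $\nabla F(\hat x)=-R^T\hat p$, it follows that
\begin{equation}\label{gap}
\begin{split}
F(\tilde x)&\leq F(\hat x)+\hat p^T(R\hat x-c)+O(h^2)\\
&=-G(\hat p)+O(h^2).
\end{split}
\end{equation}
Weak duality now gives the efficiency claim.

Next, fix a follower $i$ and pure strategies of the others. Compare the run in which $i$ is faithful with a run in which he deviates, and mark the latter by primes. For $j\neq i$, let $w_j$ and $w_j'$ be types consistent with the records of $j$ in the two runs. Define $G$ by $(v_i,w_{-i})$. By \eqref{gap}, the faithful net cost is at most $-G(\hat p)+O(h^2)$.

Let $k$ be the last level up to which the two runs have the same cubes. We claim that the segment $[\hat p',\hat p]$ contains a point $z$ within $O(h)$ of $Y_0\cup\cdots\cup Y_k$. This is clear if an endpoint belongs to that set. Otherwise the endpoints lie in the distinct subcubes $Q_{k+1}'$ and $Q_{k+1}$, so the segment meets a bisecting hyperplane of $Q_k$. This proves the claim.

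Fix $j\neq i$, and put $f=w_j^*$ and $g=(w_j')^*$. Let $\xi,\xi',\zeta$ be the images of $\hat p,\hat p',z$ under $-R_j^T$, and let $\rho=\|\xi-\xi'\|$. The records of $j$ up to level $k$ agree in the two runs. So $f$ and $g$ have the same value and gradient at a point within $O(h)$ of $\zeta$. At $\zeta$, their values therefore differ by $O(h^2)$ and their gradients by $O(h)$. Strong convexity of $f$ gives
$$
f(\xi)\geq g(\zeta)+\nabla g(\zeta)^T(\xi-\zeta)+\tfrac16\|\xi-\zeta\|^2-O(h^2+h\rho).
$$
Now use strong convexity of $g$ between $\xi'$ and $\zeta$, and monotonicity of its derivative along the segment. This yields
$$
f(\xi)\geq g(\xi')+\nabla g(\xi')^T(\xi-\xi')+\tfrac1{12}\rho^2-O(h^2+h\rho).
$$
By \eqref{proj} for the deviating run, we may replace $\nabla g(\xi')=\hat x_j'$ by $\tilde x_j'$ at a further cost of $O(h\rho)$. Also $g(\xi')\geq\xi'^T\tilde x_j'-w_j'(\tilde x_j')$, and $\rho^2/12-O(h\rho)\geq-O(h^2)$. Therefore
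$$
w_j'(\tilde x_j')\geq-\hat p^TR_j\tilde x_j'-w_j^*(-R_j^T\hat p)-O(h^2).
$$
For follower $i$, the definition of the conjugate gives $v_i(\tilde x_i')\geq-\hat p^TR_i\tilde x_i'-v_i^*(-R_i^T\hat p)$. Add these inequalities and use $R\tilde x'=c$. The net cost of the deviation is at least $-G(\hat p)-O(h^2)$, as required. The number of questions follows from \eqref{count} with $D=m$.
\end{proof}

\section{Dominant Strategy Consensus Implementation}

For consensus, we dissect the decision space, with $\Phi=F$, $D=d$, $\sigma=N$ and $L=3N$. Since $\|\nabla F(0)\|\leq N$, the optimum $x^*$ lies in $[-1,1]^d$. A decision found at level $k$ earns every follower the rebate
$$
\beta_k=\Lambda\sum_{l=k}^Jh_l^2=O(2^{-J-k}).
$$
The rebates absorb the error in Lemma~\ref{lem:cert}, which makes dominance exact. They distort the decision only if $x^*$ is close to a cut, and a random shift makes this unlikely.

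To count bits as well as values, we allow a rounding error $\delta\in[0,h_J^2/8]$. For $\delta>0$, each value is rounded to a multiple of $\delta$ and sent as $O(\log(1/\delta))$ bits. In the screening, consistency then means agreement within $\delta$.

\begin{algorithm}
\caption{Mechanism $M_J'$ for consensus}\label{alg:cons}
\begin{algorithmic}
\REQUIRE Depth $J$, rounding error $\delta$
\ENSURE Decision $\tilde x$, taxes $t_1,\dots,t_N$
\STATE (L) Draw $\omega$ uniformly from $2^{1-J}\mathbb Z^d\cap[0,2)^d$, and set $Q_0=\omega+[-3,1]^d$;
\FOR{$k=0,\dots,J$}
\STATE (L) Announce $Q_k$;
\STATE (F) Privately report $v_i(y)$ for each $y\in Y_k$;
\STATE (L) Screen, record the answers as $\hat v_i(k,y)$, and dissect $Q_k$ using their sum;
\ENDFOR
\STATE (L) Find the pair $(k,y)$, $y\in Y_k$, that minimizes $\sum_i\hat v_i(k,y)-\beta_k$;
\STATE (L) Set $\tilde x=y$ and $t_i=\sum_{j\neq i}\hat v_j(k,y)-\beta_k$;
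\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cons}
Let $n=2^{J/2}$. For every fixed $\omega$, the mechanism $M_J'$ of Algorithm~\ref{alg:cons} is $2N\delta$-dominant and has loss $O(n^{-2})$. In particular, it is exactly dominant if $\delta=0$. Its expected loss over $\omega$ is $O(n^{-3})$. Each follower reports $O(n^{d-1})$ values if $d\geq2$, and $O(\log n)$ values if $d=1$.
\end{theorem}
\begin{proof}
\emph{Dominance.} Fix $\omega$, a follower $i$, and pure strategies of the others. In the run where $i$ is faithful, let
$$
H(k,y)=v_i(y)+\sum_{j\neq i}\hat v_j(k,y)-\beta_k .
$$
His net cost is at most $\min H+2\delta$. Suppose that a deviation leads to the pair $(k',y')$. If the two runs have the same cubes up to level $k'$, the deviation costs $H(k',y')\geq\min H$.

Otherwise, let $k<k'$ be the last level up to which the cubes agree. Then $y'$ lies in a half that the faithful run discards at level $k$. For $j\neq i$, take $w_j$ consistent with the records of the \emph{deviating} run, and put $\Phi=v_i+\sum_{j\neq i}w_j$. The others have the same records at level $k$ in both runs. So the summed records of the \emph{faithful} run at that level are within $N\delta\leq Lh_k^2/16$ of $\Phi$. By Lemma~\ref{lem:cert} and $\beta_k-\beta_{k'}\geq\Lambda h_k^2$, some $y\in Y_k$ satisfies
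$$
\Phi(y')-\beta_{k'}\geq\Phi(y)-\beta_k\geq H(k,y)-(N-1)\delta .
$$
The cost of the deviation is at least the left side minus $(N-1)\delta$. The gain is therefore at most $2N\delta$.

\emph{Efficiency.} Let all followers be faithful. The optimum is discarded at some level $k^*$, so some $y^*\in Y_{k^*}$ has $F(y^*)-\beta_{k^*}\leq F(x^*)$. The selected pair $(k,y)$ then satisfies
$$
F(y)-F(x^*)\leq\beta_k+2N\delta\leq2\beta_k=O(n^{-2}).
$$
By strong convexity, $\|y-x^*\|=O(\sqrt{\beta_k})$. Moreover, $y$ is within $h_k/2\leq\sqrt{\beta_k}$ of a bisecting hyperplane of $Q_k$. Hence level $k$ can be selected only if, for some $l$, the number $x_l^*-\omega_l+3$ is within $O(\sqrt{\beta_k})$ of $(r_k/2)\mathbb Z$. Modulo $r_k/2$, the shift $\omega_l$ is uniform on a grid of spacing $r_J/2\leq\sqrt{\beta_k}$. So this event has probability $O(\sqrt{\beta_k}/r_k)$, and the expected loss is
$$
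O\Big(\sum_k\beta_k^{3/2}/r_k\Big)=O\Big(2^{-3J/2}\sum_k2^{-k/2}\Big)=O(n^{-3}).
$$
The number of values is given by \eqref{count}.
\end{proof}

\section{The Cost of Dominant Strategies}\label{sec:lower}

We now show that these mechanisms cannot be improved. From here on, constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:lower}
For each $N\geq2$, there is $c_N>0$ with the following property. Let $d\geq2$, and let a mechanism for \eqref{cons} be $\eps$-efficient and $\eps$-dominant. Suppose that some follower is asked at most $K$ questions in expectation, under faithful play at every profile.
\begin{itemize}
\item[(a)] If $\eps\leq c_N/d^2$, then
$$K\geq\frac1{2880\,d}\Big(\frac{c_N}{d^2\eps}\Big)^{(d-1)/3}.$$
\item[(b)] If the mechanism is deterministic and $\eps\leq c_N/d$, then
$$K\geq\frac1{2880\,d}\Big(\frac{c_N}{d\eps}\Big)^{(d-1)/2}.$$
\item[(c)] If $\eps\leq c_N$, then $K\geq2^{\Omega(d)}$ as $d\to\infty$.
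\end{itemize}
\end{theorem}

Let the follower in the statement be follower 2. Followers $3,\dots,N$ will be faithful with cost $\|x\|^2$. Follower 2 will hold an independent symbol at each vertex of a graph, and follower 1 will determine the vertex near which the optimum lies. The leader has to learn the symbol at that vertex. We show that his questions cannot distinguish two adjacent vertices until follower 2 has disclosed something about their symbols. To single out a vertex, he must therefore first learn about a whole cut of the graph.

\subsection{A family of types}
Let $0<h\leq1$. A finite graph whose vertices lie in the ball $\{\|x\|\leq1/(4N)\}$ is \emph{$h$-admissible} if
\begin{itemize}
\item every edge, viewed as a segment, has length at most $h$;
\item no point of $\RR^d$ is within $0.66h$ of three vertices;
\item every edge is at distance at least $0.7h$ from all vertices other than its endpoints.
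\end{itemize}
Fix such a graph, with vertex set $V$. Fix a smooth function $\psi$ equal to $1$ on $[0,0.6]$ and to $0$ on $[0.65,\infty)$, and let $\mathbf e$ be a unit vector. For $b\in\{-1,0,1\}^V$, define
$$
w_b(x)=\|x\|^2-2N\lambda h\sum_{z\in V}b_z\,\mathbf e^T(x-z)\,\psi\Big(\frac{\|x-z\|}h\Big).
$$
At most two terms of the sum are nonzero near any point. Hence $w_b-\|\cdot\|^2$ has value $O(N\lambda h^2)$, gradient $O(N\lambda h)$, and Hessian $O(N\lambda)$ in operator norm. Choose $\lambda\leq1/100$, depending only on $N$, so that these are at most $1$, $h/50$ and $1$. Then $w_b\in\mathcal V$.

On this family, \emph{every question has at most nine faithful answers}. A value or a gradient depends on at most two symbols. The response to a price $\xi$ lies within $h/100$ of $\xi/2$, and on that ball $w_b$ depends on at most two symbols.

The \emph{pattern} of $b$ on an edge $e=\{z,z'\}$ is the pair $(b_z,b_{z'})$. For follower 1, define
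$$
u_y(x)=N\|x-y\|^2-(N-1)\|x\|^2 .
$$
This is in $\mathcal V$ for $\|y\|\leq1/(4N)$. When $b=0$, the resulting social cost is $N\|x-y\|^2$.

\begin{definition}\label{def:link}
Let $\gamma>0$. Types $u,u'\in\mathcal V$ of follower 1 form a \emph{link} on the edge $e$ if there are patterns $A,B$ on $e$ and points $x_A,x_B$ such that:
\begin{itemize}
\item for $P\in\{A,B\}$ and every $b$ with pattern $P$, the optimum is $x_P$ under both $(u,w_b)$ and $(u',w_b)$;
\item $\Delta=u-u'$ is constant near $x_A$ and near $x_B$, and $\Delta(x_A)-\Delta(x_B)=\gamma$.
\end{itemize}
\end{definition}
The relation is symmetric, as one sees by exchanging $A$ and $B$. A link holds the optimum fixed for two patterns, but it may move the optimum for a third. By changing the patterns that are held fixed, we can travel along an edge.

\begin{lemma}\label{lem:chain}
There is $\kappa\in(0,\lambda^2]$, depending only on $N$, such that the following holds with $\gamma=\kappa h^2$. For every edge $e=\{z,z'\}$, the types $u_z$ and $u_{z'}$ are joined by a chain of $4/\kappa$ links on $e$.
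\end{lemma}
\begin{proof}
Take $1/\kappa$ to be an even integer, and cut $e$ into $1/\kappa$ equal pieces. It suffices to join $u_y$ to $u_{y'}$ by four links for each piece $[y,y']$. By symmetry, assume that the piece lies in the half of $e$ nearer to $z$. Put
$$
g(x)=u_{y'}(x)-u_y(x)=-2N(y'-y)^T\Big(x-\frac{y+y'}2\Big).
$$
For $j\in\{-1,0,1\}$, let $y_j=y+j\lambda h\mathbf e$. Define
$$
\chi_{\pm1}(x)=\psi\Big(\frac{2\|x-y_{\pm1}\|}{\lambda h}\Big),\qquad\chi_0=1-\chi_{-1}-\chi_1 .
$$
On the open ball $U_j$ of radius $0.3\lambda h$ about $y_j$, we have $\chi_j=1$ and the other two functions vanish. Consider the five functions $u_y+\sum_j\chi_jg_j$, where $(g_{-1},g_0,g_1)$ runs through
\begin{multline}\label{walk}
(0,0,0)\to(g,\gamma,0)\to(g,g,\gamma)\\
\to(g+\gamma,g,g)\to(g,g,g).
\end{multline}
The first is $u_y$ and the last is $u_{y'}$.

Each of them equals $u_y+g_0+\sum_{j=\pm1}\chi_j(g_j-g_0)$. Here $u_y+g_0$ has Hessian $2I$. At the origin, its gradient has norm at most $1/2$ and its value lies in $[0,1/16+\gamma]$. On the supports of $\chi_{\pm1}$, the affine functions $g_j-g_0$ have value $O(N\kappa h^2)$ and gradient $O(N\kappa h)$. So the remaining sum has value, gradient and Hessian $O(N\kappa/\lambda^2)$. For small $\kappa$, all five functions lie in $\mathcal V$.

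Suppose that $(b_z,b_{z'})=(j,0)$. The ball $U_j$ is within $0.6h$ of $z$, and is farther than $0.65h$ from every vertex other than $z$ and $z'$. On $U_j$, the social cost is therefore
$$
N\|x-y\|^2+g_j(x)-2N\lambda hj\,\mathbf e^T(x-z).
$$
Its gradient vanishes at $y+j\lambda h\mathbf e$ if $g_j$ is constant, and at $y'+j\lambda h\mathbf e$ if $g_j-g$ is constant. Both points lie in $U_j$, so by convexity they are the respective global optima.

In each step of \eqref{walk}, one entry is unchanged and another changes by $\pm\gamma$. The two corresponding patterns $(j,0)$ satisfy Definition~\ref{def:link}.
\end{proof}

\subsection{What the questions may reveal}
Let $b$ be uniformly distributed. For a view $s$ of follower 2, let $\mu(s)$ be the probability that $w_b$ faithfully gives the answers in $s$ to the questions in $s$. Let $\mu_P(s)$ be the same probability conditioned on a pattern $P$. We consider only views with $\mu(s)>0$, and write $sqa$ for $s$ followed by the question $q$ and the answer $a$. Then $\mu(s)=\sum_a\mu(sqa)$, and likewise for $\mu_P$.

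Let follower 1 be faithful with type $u$, and let follower 2 answer as in $s$. Denote by $\pi_u(s)$ the probability, over the seed, that the first questions to follower 2 are those of $s$. Denote by $\pi_u(s,q)$ the probability that, in addition, the next one is $q$. The symbol $q=\bot$ means that he is asked nothing more. Thus
$$
\pi_u(s)=\sum_q\pi_u(s,q),\qquad\pi_u(sqa)=\pi_u(s,q).
$$
Under faithful play, $s$ is reached with probability $\mu(s)\pi_u(s)$. The sums below converge absolutely, since the number of questions is bounded.

A view \emph{exposes} an edge if it has a prefix $s$ with $\mu_P(s)<\mu(s)/2$ for some pattern $P$ on that edge. This means that the posterior probability of $P$ has dropped below $1/18$. For a set $\Gamma$ of edges, the \emph{$\Gamma$-stopped view} is the shortest prefix that exposes an edge of $\Gamma$. If there is none, it is the complete view followed by $\bot$.

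\begin{lemma}\label{lem:views}
Let $u,u'$ be a link on an edge of $\Gamma$. Under faithful play with uniform $b$, the laws of the $\Gamma$-stopped view for $u$ and for $u'$ are within $12\eps/\gamma$ in total variation. They are equal if the mechanism is deterministic and $4\eps<\gamma$.
\end{lemma}
\begin{proof}
Put $\bar\pi=\pi_u-\pi_{u'}$ and $\nu=\min(\mu_A,\mu_B)$. Define
\begin{align*}
\alpha(s)&=\sum_q|\bar\pi(s,q)|-|\bar\pi(s)|\geq0,\\
\ell(s,q)&=\nu(s)-\sum_a\nu(sqa)\geq0,
\end{align*}
with $\ell(s,\bot)=\nu(s)$. At the empty view, $\nu=1$ and $\bar\pi=0$.

\emph{Step 1: telescoping.} Let $S$ be the set of views that expose no edge of $\Gamma$. In $\sum_{s\in S}\mu(s)\alpha(s)$, the negative term of each nonempty view cancels against part of the positive term of its parent. What remains is the sum of $\mu|\bar\pi|$ over all $\Gamma$-stopped views, which is twice the total variation distance. Since $\mu\leq2\nu$ on $S$, that distance is at most
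\begin{equation}\label{W}
W=\sum_s\nu(s)\alpha(s)=\sum_{s,q}\ell(s,q)\,|\bar\pi(s,q)| .
\end{equation}
The second equality follows by moving each negative term to the parent in the same way.

\emph{Step 2: monotonicity.} Fix any strategy of follower 2. Let $\EE_u$ denote expectation when follower 1 plays the faithful strategy of $u$. Each of $u$ and $u'$ may imitate the other. Adding the two dominance inequalities cancels the taxes and gives
\begin{equation}\label{mono}
\EE_u\Delta(\tilde x)-\EE_{u'}\Delta(\tilde x)\leq2\eps .
\end{equation}
By \eqref{class} and $\nabla\Delta(x_P)=0$,
\begin{equation}\label{flat}
|\Delta(x)-\Delta(x_P)|\leq\|x-x_P\|^2,\qquad P\in\{A,B\}.
\end{equation}
The social cost is $2$-strongly convex. So if $b$ has pattern $P$, the right side of \eqref{flat} is at most the loss of $x$, under either $u$ or $u'$.

\emph{Step 3: deterministic mechanisms.} Suppose that $\nu(s)\alpha(s)>0$. Then both $u$ and $u'$ reach $s$, and they continue with different moves $q\neq q'$. Take $b^A$ and $b^B$ consistent with $s$ and having patterns $A$ and $B$. Let follower 2 answer as in $s$, and then continue as $w_{b^A}$ if the next move is $q$, and as $w_{b^B}$ otherwise. The two runs are the faithful runs of $(u,w_{b^A})$ and $(u',w_{b^B})$. By \eqref{mono} and \eqref{flat}, $\gamma-2\eps\leq2\eps$. Hence $W=0$ if $4\eps<\gamma$.

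\emph{Step 4: a postponing strategy.} In the randomized case, efficiency holds only on average, so follower 2 must not steer the run toward rare views. We construct a strategy that avoids this. He starts without a label, and at some moment adopts a permanent label $A$ or $B$. Put $r_P=\mu_P-\nu\geq0$, and note that for every question $q$,
$$
\sum_ar_P(sqa)=r_P(s)+\ell(s,q).
$$
On receiving $q$ at the view $s$, he acts as follows.
\begin{itemize}
\item If he has no label, then with probability $\nu(sqa)/\nu(s)$ he answers $a$ and stays without one. With the remaining probability $\ell(s,q)/\nu(s)$, he adopts a label, namely $A$ if $\bar\pi(s,q)>0$ and $B$ otherwise.
\item If he has the label $P$, old or new, he answers $a$ with probability $r_P(sqa)/(r_P(s)+\ell(s,q))$.
\end{itemize}
If he has no label when the run ends, we assign one by the same rule with $q=\bot$. This last assignment is used only in the analysis.

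Suppose that he is asked the questions in $s$. By induction on the length of $s$, he gives the answers in $s$ and has no label with probability $\nu(s)$. He gives them and has the label $P$ with probability at most $r_P(s)$. In particular, no zero denominator is ever met. If the run ends at $s$, the probability of these answers together with the final label $P$ is at most $r_P(s)+\nu(s)=\mu_P(s)$.

The outcome is a function of the type of follower 1, the seed, and the complete view $s$. Comparing with faithful play conditioned on the pattern $P$, we obtain
$$
\EE_u\big[\|\tilde x-x_P\|^2\,\mathbf 1\{\text{final label is }P\}\big]\leq\eps,
$$
and the same for $u'$. Let $p_u$ be the probability that the final label is $A$. By \eqref{flat}, $\EE_u\Delta(\tilde x)$ is within $2\eps$ of $\Delta(x_B)+\gamma p_u$, and similarly for $u'$. Then \eqref{mono} gives $\gamma(p_u-p_{u'})\leq6\eps$.

Under $u$, the label is adopted at $(s,q)$ with probability $\ell(s,q)\pi_u(s,q)$. These probabilities sum to $1$, as do those for $u'$. By the choice of the label,
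$$
p_u-p_{u'}=\sum_{s,q}\ell(s,q)\max\{\bar\pi(s,q),0\}=W/2 .
$$
Hence $W\leq12\eps/\gamma$.
\end{proof}

\begin{lemma}\label{lem:info}
Consider faithful play with uniform $b$ and the type $u_z$, where $z\in V$.
\begin{itemize}
\item[(i)] Each edge at $z$ is exposed by the complete view with probability at least $1-2\eps/\gamma$.
\item[(ii)] If the edges can be partitioned into $M$ matchings, the expected number of exposed edges is at most $360MK$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On the edge $\{z,z'\}$, take the patterns $A=(1,0)$ and $B=(-1,0)$. As in Lemma~\ref{lem:chain}, their optima are $z\pm\lambda h\mathbf e$. The squared distances from any decision to these two points add up to at least $2\lambda^2h^2\geq2\gamma$. Efficiency, conditioned on each of the two patterns, gives
$$
2\gamma\sum_s\min\{\mu_A(s),\mu_B(s)\}\,\pi_{u_z}(s,\bot)\leq2\eps .
$$
If $s$ does not expose the edge, the minimum is at least $\mu(s)/2$. This proves (i).

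(ii) Let $Z$ be the complete view, and measure information in nats. Given any view and the next question, $b$ is uniform on the symbol vectors consistent with that view. Hence $I(b;Z)=\EE\ln(1/\mu(Z))$. Write the logarithm as the sum of $\ln(\mu(s)/\mu(sqa))$ over the questions asked. Given $(s,q)$, the expectation of such a term is the entropy of the answer, which is at most $\ln9$. Thus $I(b;Z)\leq K\ln9$.

The patterns $b_e$ on a matching are independent, so the sum of $I(b_e;Z)$ over a matching is at most $I(b;Z)$. At the moment when $e$ is first exposed, the posterior of $b_e$ is more than $1/18$ from uniform in total variation. The $\{e\}$-stopped view is a function of $Z$. Pinsker's inequality therefore gives $I(b_e;Z)\geq\Pr(e\text{ is exposed})/162$. Since $162\ln9<360$, (ii) follows.
\end{proof}

\subsection{From edges to cuts}
\begin{proposition}\label{prop}
Let an $h$-admissible graph have its edges partitioned into $M$ matchings. Let $V_0\subseteq V$ have at least four elements. For $z,o\in V_0$, let $\Gamma(z,o)$ be a path from $z$ to $o$ with at most $T$ edges. Suppose that each edge lies on $\Gamma(z,o)$ with probability at most $\rho$ when $z$ and $o$ are independent and uniform. Put $c_0=\kappa^2/768$. If $\eps\leq c_0h^2/T$, or if the mechanism is deterministic and $\eps\leq c_0h^2$, then
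$$
K\geq\frac1{1440\,M\rho}.
$$
\end{proposition}
\begin{proof}
Draw $z,z',o$ independently and uniformly from $V_0$. Put $\Gamma=\Gamma(z,o)$ and $\Gamma'=\Gamma(z',o)$. Let $E$ be the event that the $(\Gamma\cup\Gamma')$-stopped view exposes an edge of $\Gamma$ and no edge of $\Gamma'$.

First let follower 1 have the type $u_z$. The run is independent of $\Gamma'$. By Lemma~\ref{lem:info}(ii), it exposes an edge of $\Gamma'$ with probability at most $360MK\rho$. If $z\neq o$, Lemma~\ref{lem:info}(i) shows that it exposes the first edge of $\Gamma$, except with probability $2\eps/\gamma\leq1/8$. Hence
$$
\Pr\nolimits_{u_z}(E)\geq1-\tfrac14-\tfrac18-360MK\rho .
$$
Now let follower 1 have the type $u_{z'}$. This run is independent of $\Gamma$, so $\Pr_{u_{z'}}(E)\leq360MK\rho$.

For fixed $z,z',o$, Lemma~\ref{lem:chain} joins $u_z$ to $u_{z'}$ by at most $8T/\kappa$ links on edges of $\Gamma\cup\Gamma'$. By Lemma~\ref{lem:views}, the two probabilities of $E$ differ by at most $96T\eps/(\kappa^2h^2)\leq1/8$ under the first hypothesis. They are equal under the second. Averaging over $z,z',o$ gives $720MK\rho\geq1/2$.
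\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:lower}:}
Put $c_N=c_0/(128N^2)$.

For (a) and (b), take the grid graph on $V=V_0=h\{0,\dots,n-1\}^d$, where $n\geq2$ and $h=1/(4Nn\sqrt d)$. Among any three vertices, two are at distance at least $\sqrt2h$. Every edge is at distance at least $h$ from the other vertices. So the graph is $h$-admissible, and we may take $M=2d$.

Let $\Gamma(z,o)$ correct the coordinates one at a time, in order, so that $T=dn$. An edge in direction $l$ is used only if the first $l-1$ coordinates of $o$ and the last $d-l$ coordinates of $z$ have prescribed values. So we may take $\rho=n^{1-d}$. Proposition~\ref{prop} gives $K\geq n^{d-1}/(2880d)$ whenever $n^3\leq8c_N/(d^2\eps)$. For a deterministic mechanism, it suffices that $n^2\leq8c_N/(d\eps)$. Choose $n=\lfloor2\tau\rfloor\geq\tau$, where $\tau\geq1$ is $(c_N/(d^2\eps))^{1/3}$ for (a) and $(c_N/(d\eps))^{1/2}$ for (b).

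For (c), take $n=2^{\Omega(d)}$ unit vectors $f_1,\dots,f_n$ with $|f_i^Tf_j|\leq10^{-3}$ for $i\neq j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Let $h=1/(8N)$. The vertices are the points $0.99hf_i$, which form $V_0$, and the points $0.99h(f_i+f_j)$ for $i\neq j$. Join $0.99hf_i$ to $0.99h(f_i+f_j)$, and give this edge the color $j$.

If the $f_i$ were orthonormal, this would be an induced subgraph of a grid of spacing $0.99h$. Each distance in the definition of admissibility involves at most four of the $f_i$, so its square differs from the orthonormal value by a factor within $1\pm0.003$. Hence the graph is $h$-admissible. The colors are matchings, so $M=n$. The two-edge paths between vertices of $V_0$ have $T=2$ and $\rho=2/n^2$. Since $c_0h^2/T=c_N$, Proposition~\ref{prop} gives $K\geq n/2880$ once $n\geq4$.
\hfill$\blacksquare$

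\begin{remark}
For fixed $N$ and $d\geq2$, Theorems~\ref{thm:cons} and~\ref{thm:lower} match up to a constant factor. If only bits may be sent, they match up to a factor $O(\log(1/\eps))$, by taking $\delta=\min\{h_J^2/8,\eps/(2N)\}$. Algorithm~\ref{alg:cons} broadcasts its questions, reveals its seed, and for $\delta=0$ is exactly dominant for every seed. Secret questions, secret randomness and an incentive tolerance $\eps$ therefore save at most a constant factor in the number of questions.
\end{remark}

\begin{remark}
Consensus between two followers is an instance of \eqref{alloc} with $m=d$. After reflecting $x_2$, it is also the exchange of $d$ commodities under $x_1+x_2=0$. Hence the exponent $(m-1)/2$ in Theorem~\ref{thm:dual} is the best possible for deterministic mechanisms, as a function of $m$ alone.
\end{remark}

\section{Conclusions}
We determined the number of questions needed to solve smooth, strongly convex consensus problems in dominant strategies. It is at most logarithmic in $1/\eps$ for one variable. For $d\geq2$ variables, it is a power of $1/\eps$, with exponent $(d-1)/2$ without randomization and $(d-1)/3$ with it. The ex-post equilibrium used in \cite{TFL13} therefore cannot be strengthened to dominance while geometric convergence is kept.

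The lower bounds rely on the costs being nonparametric, since exactly quadratic costs can simply be reported. Our mechanisms do not address budget balance or individual rationality. The randomized exponent for general cost allocation with three or more followers remains open.

\end{document}
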